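# On the Exact Minimax Hellinger Risk of Density Estimation from Censored Data

Claude

*Autonomous unpublished manuscript*

Short Title: Exact Hellinger Risk Under Censoring

AMS 2020 Subject Classification: Primary 62G07, Secondary 62C20, 62G20, 62N01.

Key Words and Phrases: density estimation, censored data, root-density, Hellinger distance, variance stabilization, Pinsker's constant, Poisson process.

## Abstract

The minimax squared Hellinger risk is determined, up to a factor $1+o(1)$, for a randomly censored density whose square root lies in a Sobolev ball of integer order. The density may vanish. We treat support in $[0,1]$ when the reciprocal of the censoring survival function is integrable, and unbounded support under a moment bound when the censoring tail is a power law that is not too light. The limits are expressed through a variational problem for Poisson processes. In the first case the relevant Poisson constant is proved to exceed its Gaussian counterpart. Consequently Pinsker's formula, which the variance stabilizing property of the square root suggests, is correct if and only if the radius of the ball does not exceed a finite critical value. This is so even without censoring. The censoring distribution is treated as known, but in the first case it need not be known if it puts positive mass on $[1,\infty]$.

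## 1. Introduction

A basic problem in density estimation is to find the smallest risk that a bound on roughness allows. We solve it asymptotically, for censored and uncensored data, when both error and roughness are measured on the root-density $v=f^{1/2}$.

Good and Gaskins (1971) introduced likelihood estimation with a penalty on the derivatives of $v$. For censored data, Klonias and Wierman (1985) combined the penalty $\int(v')^2$ with the Kaplan-Meier estimator. They obtained Hellinger consistency for bounded support and under a moment condition, with bounds on the squared distance of order no smaller than $n^{-1/3}$. One of their reasons for working with $v$ was that the square root stabilizes the variance. Taken literally, this principle says that the problem behaves like the white noise model

$$d\mathcal Y(t)=v(t)\,dt+\{4n\bar G(t)\}^{-1/2}\,d\mathcal B(t), \tag{1.1}$$

where $\bar G$ is the censoring survival function and $\mathcal B$ is Brownian motion.

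The exact minimax risk over Sobolev balls in white noise was found by Pinsker (1980). For $L_2$ loss on the density, analogues are due to Efroimovich and Pinsker (1982) and, under censoring, to Efromovich (2001). Nussbaum (1996) justified (1.1), in the sense of Le Cam, for uncensored smooth densities bounded away from zero. Ray and Schmidt-Hieber (2018, 2019) found how small a Hölder density may be before this equivalence fails. Failure of equivalence does not determine the Hellinger risk, however, and Birgé (2006, 2007) showed that the usual rates of convergence hold with no lower bound on the density. We know of no exact Hellinger asymptotics for classes of densities that may vanish on intervals or have unbounded support.

We obtain such asymptotics for every integer order of smoothness. As an example, let $v$ vanish on $[1,\infty)$, let $\int(v')^2\le J$ with $J>\pi^2/4$, and suppose that $1/\bar G$ is integrable on $[0,1]$. Then $n^{2/3}$ times the minimax risk converges to

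$$\max_{\ell\le1}\ \frac32\Big\{2\Big(J-\frac{\pi^2}{4\ell^2}\Big)\Big\}^{1/3}\Big\{\frac1{12\pi}\int_0^\ell\frac{dt}{\bar G}+\rho\int_\ell^1\frac{dt}{\bar G}\Big\}^{2/3}.$$

Here $\rho$ is a universal constant, and we prove that $\rho>1/(12\pi)$. Pinsker's formula is the term $\ell=1$. When $J$ is large, the least favorable densities spend part of their roughness on moving almost all their mass into a shorter interval $[0,\ell]$. The remainder of $[0,1]$ then contains a bounded expected number of uncensored observations per bandwidth, and estimation there is strictly harder than (1.1) predicts. For unbounded support, under a moment bound and a suitable power law for $\bar G$, the whole leading term comes from such a sparse region.

We follow the minimax Bayes method of Pinsker (1980). As in Donoho and Johnstone (1998), the constant is the value of a variational problem. We have no closed form for $\rho$, and our estimators, which depend on the parameters of the class, come from a minimax theorem and are not explicit. The strict inequality is proved by a van Trees inequality with a data-dependent weight, a device due to Bobrovsky, Mayer-Wolf and Zakai (1987); see Young (2026) for another refinement of that inequality.

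Section 2 defines the Poisson problem and proves the strict inequality. Section 3 contains the assumptions, the limit theorems and their proofs. The estimators for short intervals on which the upper bounds rest are constructed in Section 4.

## 2. Formulation of the Problem

**The Random Censorship Model:** The lifetimes $X_1,\dots,X_n$ have density $f=v^2$ on $\mathbb R_+$, where $v\ge0$, and survival function $S$. The censoring times $Y_1,\dots,Y_n$ have a distribution $G$ which may have atoms, including one at infinity. All these variables are independent, and we observe $X_i\wedge Y_i$ and $I\{X_i\le Y_i\}$. Put $\bar G(t)=P(Y_1\ge t)$. The uncensored observations have subdensity $f\bar G$, and the censored ones have subdistribution $S\,dG$.

Fix an integer $m\ge1$. We write $\|\cdot\|$ for the $L_2$ norm, $\|\cdot\|_B$ for that norm over $B$, and $|B|$ for Lebesgue measure. As usual, $H^m$ is the Sobolev space, and $H_0^m[0,T]$ consists of its members whose derivatives of order less than $m$ vanish at both endpoints. Let $\mathcal V$ be the set of nonnegative $v\in H^m(\mathbb R_+)$ with $\|v\|=1$. For $J,\mu,\tau>0$ define

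$$\mathcal V_1=\{v\in\mathcal V:\ \|v^{(m)}\|^2\le J,\ v=0\text{ on }[1,\infty)\},$$

$$\mathcal V_2=\Big\{v\in\mathcal V:\ \|v^{(m)}\|^2\le J,\ \int t^\tau v^2\,dt\le\mu\Big\}.$$

Both sets are bounded in $H^m$ and compact in $L_2$. Let $\lambda>0$ be the minimum of $\|v^{(m)}\|^2$ over the $v\in\mathcal V$ that vanish on $[1,\infty)$. For $m=1$, $\lambda=\pi^2/4$. The minimax risk is

$$R_n(\mathcal V_i)=\inf_{\hat f}\sup_{v\in\mathcal V_i}E\|\hat f^{1/2}-v\|^2.$$

The infimum is over estimators that are probability densities. They may be randomized and may depend on $G$.

**The Poisson Problem:** Let $P_u$ and $E_u$ refer to a Poisson process $N$ on $[0,T]$ with intensity $u^2$. For a random function $\xi$, let $\operatorname{mmse}(\xi)=\inf E\|\hat\xi(N)-\xi\|^2$, where $N$ has law $P_\xi$ given $\xi$. For $0\le c\le1$ put $\Phi_c(u)=\|u^{(m)}\|^2+c\|u\|^2$ and

$$\rho(c)=\sup_{T,\,\xi}\ T^{-1}\{\operatorname{mmse}(\xi)-E\Phi_c(\xi)\},\qquad \rho=\rho(0). \tag{2.1}$$

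The supremum is over $T>0$ and nonnegative $\xi$ taking finitely many values in $H_0^m[0,T]$. Thus $\rho(\cdot)$ depends only on $m$. In Pinsker's theorem for white noise of variance $1/4$, the role of $\rho$ is played by

$$\beta=\frac1{4\pi}\int_0^1(1-\omega^m)^2\,d\omega=\frac{m^2}{2\pi(m+1)(2m+1)}.$$

**Proposition 2.2:** *The function $\rho(\cdot)$ is finite, nonnegative, nonincreasing and continuous. For each $T$ and $c$ there is an estimator $\hat u$ such that*

$$E_u\|\hat u-u\|^2\le\Phi_c(u)+\rho(c)T\quad\text{for all nonnegative }u\in H_0^m[0,T].$$

*Proof.* The choice $\xi=0$ shows that $\rho(c)\ge0$. If $T\le1$, then $\|\xi\|\le\|\xi^{(m)}\|$, so the expression in (2.1) is nonpositive. If $T\ge1$, Remark R1 of Section 4, with small $\delta$, gives an estimator of risk at most $\|u^{(m)}\|^2+CT$. Hence $\rho(\cdot)$ is finite. As a finite supremum of nonincreasing affine functions on $[0,1]$, it is nonincreasing and continuous.

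For finitely many $u$, the bound holds with arbitrarily small error, by (2.1), convexity of the loss and the separating hyperplane theorem. Let $u_1,u_2,\dots$ be dense among the nonnegative members of $H_0^m$. Weak compactness in the spaces $L_2(P_{u_1}+\dots+P_{u_j};L_2[0,T])$ and a diagonal argument give one estimator that satisfies the bound at every $u_j$. By R2, its risk for a truncated loss is continuous in $u$. Monotone convergence extends the bound to all $u$. $\square$

**Comparison with White Noise:** The Fisher information for $u$ equals $4$ in every unit direction, exactly as in white noise of variance $1/4$. The van Trees inequality therefore gives the Gaussian bound, but it is not an equality here. We show that at height $u\approx M$ its deficit is at least of order $M^{-2}$, while keeping $u$ nonnegative costs less than this.

**Theorem 2.3:** *For every integer $m\ge1$, $\rho>\beta$.*

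*Proof.* Let $M\to\infty$, and put $T=M^5$ and $\delta=M^{-2/m}$. Regard $[0,T]$ as a circle. Sums below are over $\omega\in(2\pi/T)\mathbb Z$ with $|\omega|<1$, and $q=q(\omega)=\max(|\omega|,\delta)^m$. Let $\xi$ be the centered stationary Gaussian process with covariance $T^{-1}\sum(q^{-1}-1)e^{i\omega x}$. Put

$$U=M+\xi/2,\qquad \phi(x)=T^{-1}\sum(1-q)e^{i\omega x},$$

and let $N$ have intensity $U^2$ given $\xi$.

The variance $\sigma^2$ of $\xi(0)$ is $O(M^2\delta\log M)$, so $\sigma\le M^{1-1/(2m)}$ for large $M$. Every derivative of $\xi$ has variance at most $\sigma^2$, and those of order at least $m$ have variance at most $1$. On a unit interval $\sup|\xi|\le\int(|\xi|+|\xi'|)$. Hence the event $\Omega=\{0\le U\le2M\text{ everywhere}\}$ satisfies $P(\Omega^c)=O(T(\sigma/M)^p)$ for every $p$, which is smaller than any power of $1/M$.

The process $\xi$ has finitely many Fourier coefficients. The joint density of these and $N$ is a Gaussian density times $e^{-\int U^2}\prod_{x\in N}U(x)^2$. Its logarithmic derivative, when $\xi$ is moved in the direction $\phi$, is

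$$y=y_1-y_0,\qquad y_1=\int\frac{\phi}{U}\,d\tilde N,\qquad d\tilde N=dN-U^2dx,$$

where $y_0$ is the value at $0$ of $\xi$ filtered by the Fourier multiplier $q$. We have

$$E[y_0\xi(x)]=\phi(x),\qquad E[y_1^2\mid\xi]=\int\phi^2,\qquad Ey^2=T^{-1}\sum\{(1-q)^2+q(1-q)\}=\phi(0).$$

For a bounded estimator $\hat\xi$, integration by parts in the coefficients gives $E[(\hat\xi(0)-\xi(0))y\mid N]=\phi(0)$. Let $\eta$ be a statistic with $E\eta=0$ and $E\eta^2y^2<\infty$. Expanding the square of $\hat\xi(0)-\xi(0)-y(1-t\eta)$, we obtain

$$E(\hat\xi(0)-\xi(0))^2\ge\phi(0)+2tE\eta y^2-t^2E\eta^2y^2,\qquad t\in\mathbb R. \tag{2.4}$$

The function $\phi$ converges locally uniformly to $\phi_\infty(x)=(2\pi)^{-1}\int(1-|\omega|^m)_+e^{i\omega x}d\omega$. The square of this limit is nonzero and vanishes at infinity, so it is not a polynomial. We can thus fix a smooth compactly supported $\zeta$ such that $k=\zeta^{(2m)}$ has $\int k\phi_\infty^2\ne0$. Take

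$$\eta=\frac1M\int k\,dN=\eta_0+\eta_1,\qquad \eta_0=\int k\xi+\frac1{4M}\int k\xi^2,\qquad\eta_1=\frac1M\int k\,d\tilde N.$$

Then $E\eta=0$, since $\int k=0$. The Gaussian and Poisson moment formulas give

$$E\eta_0y^2=E\eta_0y_0^2=\frac1{2M}\int k\phi^2,\qquad E\eta_1y^2=\frac1M\int k\phi^2-\frac2M\int k\phi\,E[y_0U]=0.$$

Next, $E\eta^2y^2$ is bounded. Indeed, $\int k\xi=\int\zeta\xi^{(2m)}$ and $\int k\xi^2=\int\zeta\,(\xi^2)^{(2m)}$. Each term in Leibniz's formula for the last derivative contains a derivative of $\xi$ of order at least $m$. Since $\sigma\le M$, it follows that $E\eta_0^4=O(1)$. The remaining terms are controlled by $E[\eta_1^2\mid\xi]=M^{-2}\int k^2U^2$ and

$$E[\eta_1^2y_1^2\mid\xi]=M^{-2}\Big\{\int k^2\phi^2+\int k^2U^2\int\phi^2+2\Big(\int k\phi U\Big)^2\Big\}.$$

The best $t$ in (2.4) now gives the lower bound $\phi(0)+4c_0M^{-2}$, with $c_0>0$ independent of $M$. By stationarity this holds at every point. Also $E\|U^{(m)}\|^2\le\frac14\sum q(1-q)$. Therefore every bounded estimator $\hat U$ satisfies

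$$E\|\hat U-U\|^2-E\|U^{(m)}\|^2\ge\tfrac14\sum(1-q)^2+c_0TM^{-2}=T\{\beta+c_0M^{-2}+o(M^{-2})\}. \tag{2.5}$$

The last step uses $\delta^{m+1}+T^{-1}=o(M^{-2})$.

Finally, let $\chi$ be a smooth cutoff with $0\le\chi\le1$ and bounded derivatives, which equals $1$ on $[1,T-1]$ and vanishes near $0$ and $T$. Retaining each point $x$ of $N$ with probability $\chi(x)^2$ produces intensity $(\chi U)^2$. Apply the estimator of Proposition 2.2 with $c=0$ and clip it to $[0,2M]$. On $\Omega$ that proposition applies to $\chi U$, and the contribution of $\Omega^c$ is negligible. Hence

$$E\|\hat U-U\|^2\le\rho T+E\|(\chi U)^{(m)}\|^2+O(M^2)\le\rho T+E\|U^{(m)}\|^2+O(M^2).$$

Since $M^2/T=o(M^{-2})$, comparison with (2.5) proves the theorem. $\square$

## 3. The Minimax Risk

**Assumptions:** The following conditions will be used.

A1: $J>\lambda$.

A2: $\Gamma=\int_0^1dt/\bar G(t)<\infty$.

A3: Some $v\in\mathcal V_2$ satisfies both defining inequalities strictly.

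A4: $\bar G(t)\sim\kappa t^{-\gamma}$ as $t\to\infty$, where $\kappa>0$ and $0\le\gamma<\tau+1$.

A5: $\bar G(1)>0$.

A1 and A3 exclude degenerate classes. A2, A4 and A5 all hold when there is no censoring. A5 is needed only when $G$ is unknown.

Put $a=1/(2m)$ and $b=(1+\gamma)/\tau$, and define

$$W(\ell)=\beta\int_0^\ell\frac{dt}{\bar G}+\rho\int_\ell^1\frac{dt}{\bar G},\qquad W_\infty=\frac1\kappa\int_0^1\rho(x^\tau)x^\gamma dx,$$

$$D_1(v)=J-\|v^{(m)}\|^2,\qquad D_2(v)=\mu-\int t^\tau v^2dt.$$

By Proposition 2.2 and Theorem 2.3, $W_\infty>0$.

**Theorem 3.1:** *(a) Under A1 and A2, with $r_n=n^{-1/(1+a)}$,*

$$\frac{R_n(\mathcal V_1)}{r_n}\to(1+a)\max_{(\lambda/J)^a\le\ell\le1}\Big\{W(\ell)\Big(\frac{J-\lambda\ell^{-2m}}a\Big)^a\Big\}^{1/(1+a)}.$$

*(b) Under A3 and A4, with $r_n=n^{-1/(1+a+b)}$,*

$$\frac{R_n(\mathcal V_2)}{r_n}\to(1+a+b)\sup_{v\in\mathcal V_2}\Big\{W_\infty\Big(\frac{D_1(v)}a\Big)^a\Big(\frac{D_2(v)}b\Big)^b\Big\}^{1/(1+a+b)}.$$

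Both halves of the proof use the inequality of weighted means,

$$x+y+z\ge(1+a+b)\{x(y/a)^a(z/b)^b\}^{1/(1+a+b)}, \tag{3.2}$$

with equality when $x=y/a=z/b$. For part (a), $z$ and $b$ are deleted.

*Proof of the upper bounds.* Fix a small $\varepsilon$. Constants $C$ may depend on $\varepsilon$ and on the center $v_0$ chosen below, but not on $n$ or $v$. The symbol $o_\varepsilon(1)$ denotes a quantity that vanishes as $n\to\infty$ and then $\varepsilon\to0$.

For later use, we construct the estimator with a positive nonincreasing function $g$ in the role of $\bar G$, and put $v_*=v(\bar G/g)^{1/2}$. In the present proof $g=\bar G$ and $v_*=v$.

Use a Poisson number of observations with mean $(1-\varepsilon)n$. This number exceeds $n$ with exponentially small probability, which is negligible because the final loss is at most $2$. Split the uncensored observations into a main process of intensity $n'f\bar G$, where $n'=(1-2\varepsilon)n$, and an independent pilot process of intensity $\varepsilon nf\bar G$.

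*Blocks.* Take $T$ and $A$ from Lemma 4.3, with $\mathcal C$ the multiples of $\varepsilon$ in $[0,1]$. Let $B$ be an interval of length $Th$ with left endpoint $t_B$, and let $g_B=\inf_Bg$. Retain a point $t\in B$ with probability $g_B/g(t)$, and change scale by

$$u(x)=(n'g_Bh)^{1/2}\,v(t_B+hx).$$

The retained process has law $P_w$, where $w$ is obtained from $v_*$ in the same way. For $c\in\mathcal C$, Lemma 4.3(b) gives an estimator with

$$E\|\hat v-v\|_B^2\le(1+\varepsilon)\{h^{2m}\|v^{(m)}\|_B^2+c\|v\|_B^2\}+\frac{(\rho(c)+\varepsilon)|B|}{n'hg_B}+C\|v_*-v\|_B^2. \tag{3.3}$$

For a known $v_0$, Lemma 4.3(a) gives an estimator such that, if $n'g_B\|v\|_B^2\ge A^2$,

$$E\|\hat v-v\|_B^2\le h^{2m}\{(1+\varepsilon)\|(v-v_0)^{(m)}\|_B^2+\varepsilon\|v^{(m)}\|_B^2\}+\frac{(\beta+\varepsilon)|B|}{n'hg_B}+C\|v_*-v\|_B^2. \tag{3.4}$$

We first combine these to attain the asserted limit near a given member $v_0$ of the class.

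*Local estimators for (a).* Put $\ell=|\{v_0>0\}|$. Choose $\eta>0$ so that the integral of $1/g+(v_0^{(m)})^2$ over $\{0<v_0\le\eta\}$ is less than $\varepsilon$. On $\mathcal V_1$, convergence in $L_2$ implies uniform convergence and weak convergence in $H^m$. By this and Lemma 4.4, $v_0$ has a neighborhood in which

$$\|v-v_0\|_\infty<\eta/4,\qquad\|(v-v_0)^{(m)}\|^2\le D_1(v_0)+\varepsilon\le J-\lambda\ell^{-2m}+\varepsilon.$$

Let $h$ be a constant multiple of $r_n^a$. Starting from $0$, lay out blocks of length $Th$ until a final piece of $[0,1]$ of length between $Th$ and $2Th$ remains. Use (3.4) on the blocks that meet $\{v_0>\eta\}$, where its condition holds for large $n$. Use (3.3) with $c=0$ on the others.

Treat the final piece in the same way, using (3.3) with $\varepsilon h/T$ in place of $h$. By integrability of $1/g$, its variance terms total $o(r_n)$. Estimate $v$ by zero on the interval that still remains. The loss there is at most $(2\varepsilon h)^{2m}J$, because the derivatives of $v$ of order less than $m$ vanish at $1$.

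Let $\Lambda$ be the union of the blocks on which (3.4) is used. Since $v_0^{(m)}=0$ almost everywhere on $\{v_0=0\}$,

$$\|v^{(m)}-I_\Lambda v_0^{(m)}\|\le\|(v-v_0)^{(m)}\|+\varepsilon^{1/2}.$$

Monotonicity of $g$ gives, for the blocks of length $Th$,

$$\sum_B\frac{|B|}{g_B}\le\int_0^1\frac{dt}g,\qquad\sum_{B\subset\Lambda}\frac{|B|}{g_B}\ge\int_\Lambda\frac{dt}g\ge\int_0^\ell\frac{dt}g-\varepsilon.$$

As $\rho>\beta$, the risk on the neighborhood is at most

$$(1+o_\varepsilon(1))\Big\{h^{2m}(J-\lambda\ell^{-2m}+C_1\varepsilon^{1/2})+\frac{W(\ell)}{nh}\Big\}+C\|v_*-v\|^2, \tag{3.5}$$

where $C_1$ depends only on $m$ and $J$, and $W$ is formed with $g$. Choose $h$ to give equality in (3.2).

*Local estimators for (b).* By lower semicontinuity of the integrals over $[0,t_0]$, there are $t_0$ and a neighborhood of $v_0$ in which

$$\int_{t_0}^\infty(v^{(m)})^2\le D_1(v_0)+\varepsilon,\qquad\int_{t_0}^\infty t^\tau v^2\le D_2(v_0)+\varepsilon.$$

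Let $h$ and $L$ be constant multiples of $r_n^a$ and $r_n^{-1/\tau}$. Cover $[0,t_0]$ using (3.3) with bandwidth $\varepsilon h$ and $c=0$. The risk there is at most $2J(\varepsilon h)^{2m}+o(r_n)$.

Continue with blocks of length $Th$ until $L$ is passed, taking for $c$ the largest member of $\mathcal C$ not exceeding $(t_B/L)^\tau$. Beyond these blocks estimate $v$ by zero, and use $v^2\le(t/L)^\tau v^2$. By A4 and continuity of $\rho(\cdot)$, the risk on the neighborhood is at most

$$(1+o_\varepsilon(1))\Big\{h^{2m}(D_1(v_0)+C_1\varepsilon)+L^{-\tau}(D_2(v_0)+\varepsilon)+\frac{W_\infty L^{1+\gamma}}{nh}\Big\}.$$

Choose $h$ and $L$ to give equality in (3.2).

*Selection and normalization.* By (4.2) and Minkowski's inequality, each local estimator satisfies

$$(E\|\hat v-v\|^4)^{1/2}\le Ce_n,\qquad e_n=r_n+\|v_*-v\|^2, \tag{3.6}$$

on the whole class. By compactness, finitely many of the open neighborhoods cover the class, and this cover has a positive Lebesgue number. Apply any one local estimator to the pilot process. By (3.6), we can use it to select a neighborhood that contains $v$ with probability at least $1-Ce_n$. Apply the corresponding estimator to the main process. By independence, a wrong selection adds at most $Ce_n^2$ to the risk.

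Lastly, replace $\hat v$ by $\hat v_+/\|\hat v_+\|$, or by any root-density if $\hat v_+=0$. Let $\theta\le\pi/2$ be the angle between $\hat v_+$ and $v$. Then $\sin\theta\le\|\hat v-v\|$, and the new loss is $2-2\cos\theta\le\sin^2\theta+\sin^4\theta$. By (3.6), normalization also adds at most $Ce_n^2$. Letting $n\to\infty$ and then $\varepsilon\to0$ gives the upper bounds. $\square$

*Proof of the lower bounds.* We perturb a fixed $v_0$ independently on many blocks. A block prior is the law of a bounded random element $\xi$ of some $H_0^m[0,T]$. Put $d=E\|\xi^{(m)}\|^2/T$ and $p=E\|\xi\|^2/T$. Two kinds are needed.

A *sparse* prior for $c$ is nearly optimal in (2.1). With $s=\operatorname{mmse}(\xi)/T$, it satisfies $s-d-cp\ge\rho(c)-\varepsilon$.

A *dense* prior is $\xi=\sum_{\nu_j<1}\theta_je_j$, where $(\nu_j,e_j)$ is the eigensystem of R3 for $H_0^m[0,T]$. The $\theta_j$ are independent and centered, with smooth compactly supported densities. Their variances and Fisher informations are taken close to those of normal laws with variances $(\nu_j^{-1/2}-1)/4$. Suppose that the intensity is $(u_0+\xi)^2$, with $u_0$ known and so large that $u_0+\xi>0$. The Fisher information for each $\theta_j$ is $4$. By R4, the Bayes risk is at least a number $Ts$, independent of $u_0$, that is close to $\frac14\sum(1-\nu_j^{1/2})_+$. By R3, we can arrange that $s-d\ge\beta-\varepsilon$.

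*Choice of $v_0$ and the intervals.* For (a), set $L=1$ and $\gamma=0$. By continuity it suffices to consider $\ell<1$ with $\lambda\ell^{-2m}<J$. Rescale a minimizer defining $\lambda$ to $[0,\ell]$. By Lemma 4.4 it is positive almost everywhere there. Add a small smooth bump near $1$ and normalize, obtaining $v_0$ with $D_1(v_0)$ close to $J-\lambda\ell^{-2m}$.

To the left of the bump choose finitely many disjoint closed intervals $I_j$, each contained in $\{v_0>0\}$ or in $\{v_0=0\}$. Assign dense priors to the former and sparse priors to the latter. Put $c_j=0$ and $g_j=\sup_{I_j}\bar G$.

For (b), start with any $v$ for which $D_1(v),D_2(v)>0$. Cut it off smoothly far from the origin, add a small multiple of $(1+t)^{-1-\tau/2}$, and normalize. This gives $v_0$ with nearly the same $D_1$ and $D_2$. Choose finitely many disjoint intervals $I_j=[x_j,x_j']\subset(0,1)$, with sparse priors for $c_j=(x_j')^\tau$, and put $g_j=\kappa x_j^{-\gamma}$.

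In both cases define

$$(s_*,d_*,p_*)=\sum_j\frac{|I_j|}{g_j}(s_j,d_j,c_jp_j),\qquad W_*=s_*-d_*-p_*.$$

With suitable choices, $W_*$ exceeds any prescribed positive number below $W(\ell)$ in (a), or below $W_\infty$ in (b).

*The prior.* Fill $LI_j$ with blocks $B$ of length $T_jh$, and put $n_j=(1+2\varepsilon)nL^{-\gamma}g_j$. On each block add

$$(n_jh)^{-1/2}\xi_B((t-t_B)/h)$$

to $v_0$, drawing the $\xi_B$ independently from the assigned priors. Call the result $\tilde v$, and put $Q=\|\tilde v\|^2$ and $f=\tilde v^2/Q$.

Let $\Theta=L^{1+\gamma}/\{(1+2\varepsilon)nh\}$. Given $0<D_i'<D_i(v_0)$, determine $h$, and in (b) also $L$, by

$$\Theta h^{-2m}d_*=D_1',\qquad\Theta L^\tau p_*=D_2'. \tag{3.7}$$

The second equation is omitted in (a). Then $\Theta\asymp r_n$ and $h\asymp r_n^a$, and in (b) $L\asymp r_n^{-1/\tau}$.

The perturbation $\tilde v-v_0$ tends to zero in $L_2$, uniformly over the prior. It is bounded in $H^m$, and in (b) also in $L_2(t^\tau dt)$. Thus $Q\to1$, and its cross terms with $v_0$ in the constraints vanish by weak convergence. Also $\tilde v\ge0$ for large $n$.

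The roughness and moment of the perturbation have means at most the left sides of (3.7). Each is a sum of $O(L/h)$ independent terms of size $O(h/L)$. By Hoeffding's inequality, $f^{1/2}$ lies in the class with probability $1-o(r_n)$. Since the loss is bounded, it suffices to bound the Bayes risk. For the same reason we may replace $n$ by a Poisson sample size of mean $(1+\varepsilon)n$.

*The risk on one block.* Fix $B\subset LI_j$, with right endpoint $t_B'$, and reveal all the other perturbations. Let $Q_0$ and $S_0$ be the values of $Q$ and $S$ when $\xi_B=0$. Let $\Delta$ be the supremum of $\int_B|\tilde v^2-v_0^2|$ over the prior. Then

$$Q=Q_0+O(\Delta),\qquad S(t)=S_0(t)(1+O(\Delta))+O(\Delta)I\{t\le t_B'\}.$$

Replace $Q$ by $Q_0$ in the intensity of the uncensored observations, and $S$ by $S_0$ in that of the censored ones. By R2, the square of the resulting change in total variation is at most a constant times

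$$n\Delta^2\Big(1+\int_{[0,t_B']}\frac{dG}{S_0}\Big). \tag{3.8}$$

In (a), $\Delta=O((h/n)^{1/2})$, and the bump keeps $S_0$ bounded below on $[0,t_B']$. So (3.8) is $O(h)$.

In (b), $n_j^{-1}\asymp hL^{-1-\tau}$. Hence $n_j\|v_0\|_B^2=O(1/L)$ and $\Delta=O(L^\gamma/n)$. Moreover $1/S_0(t)=O((1+t)^{1+\tau})$, so A4 makes the integral $O(L^{1+\tau-\gamma})$. Thus (3.8) is $O(L^{1+\tau+\gamma}/n)=O(h)$.

After the replacement, only the uncensored observations in $B$ depend on $\xi_B$. For large $n$ they are a known thinning of a process of intensity $n_j\tilde v^2$. After rescaling, the latter intensity is $(u_0+\xi_B)^2$, with $\inf u_0\to\infty$ on dense blocks and $\|u_0\|\to0$ on sparse blocks. By R2, we may take $u_0=0$ on sparse blocks.

Replacing $Q$ by $Q_0$ in the target changes it by $o(n_j^{-1/2})$ in $L_2(B)$. Estimators of $\xi_B$ may be projected onto a fixed ball containing its values, so the errors in total variation change their risks by $o(1)$. The Bayes risk on $B$ is therefore at least $(T_js_j-o(1))/n_j$, uniformly in $B$ and in the revealed values.

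Summing over blocks gives the lower bound $(1-o(1))\Theta s_*$. In (b), equation (3.7) yields

$$\Theta^{1+a+b}=\frac{(D_1'/d_*)^a(D_2'/p_*)^b}{(1+2\varepsilon)n}.$$

Applying (3.2) to $s_*=W_*+d_*+p_*$, we get

$$\Theta s_*\ge(1+a+b)\Big\{\frac{W_*(D_1'/a)^a(D_2'/b)^b}{(1+2\varepsilon)n}\Big\}^{1/(1+a+b)}.$$

The same holds in (a) with the terms in $b$ deleted. All the approximations were arbitrarily close, so the lower bounds follow. $\square$

**Unknown Censoring Distribution:** The term $C\|v_*-v\|^2$ in (3.5) allows $\bar G$ to be estimated.

**Theorem 3.9:** *Under A1, there is a sequence of density estimators, depending only on $m$ and $J$, whose maximal risk over $\mathcal V_1$ attains the limit in Theorem 3.1(a) for every $G$ satisfying A5.*

*Proof.* First suppose that $\bar G(1)\ge2\alpha$ for a known $\alpha>0$. Set aside $\lceil\varepsilon n\rceil$ observations, and let $R(t)$ be the number of them at risk at $t$. Form $\hat g$ and $g^\circ$ as in R5, with $k=\log n$, and put $g=\max(\hat g,\alpha)$.

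The binomial law of $R(t)$ gives $E(R(t)+1)^{-1}\le C/(nS(t))$. Hence, by R5,

$$E\{\hat g(t)/g^\circ(t)-1\}^2\le C\min\{1/\log n,\ 1/(nS(t))\}.$$

Since $g^\circ\ge\bar G$, Doob's inequality gives $g\ge(1-o_P(1))\bar G$ throughout $[0,1]$. Also $g^\circ(t)=\bar G(t)$ unless $R(t)<\log n$, an event of probability at most $C\log n/(nS(t))$. Therefore

$$E\|v_*-v\|^2\le C\int f\min\Big\{1,\frac{\log n}{nS}\Big\}\,dt=O\Big(\frac{\log^2n}n\Big)=o(r_n).$$

Conditionally on $g$, apply the construction for Theorem 3.1(a) to the remaining data. Its bounds are uniform over nonincreasing $g$ with values in $[\alpha,1]$. Indeed, the cover can be chosen using $1/g\le1/\alpha$, and $h/r_n^a$ then stays in a compact subset of $(0,\infty)$.

Since $\|v_*-v\|$ is bounded, $Ee_n^2=o(r_n)$. The limiting constant formed with $g$ is bounded, and is at most $1+o_P(1)$ times the one formed with $\bar G$. All these statements are uniform in $v\in\mathcal V_1$ and in $G$ with $\bar G(1)\ge2\alpha$. A diagonal choice of $\alpha\to0$ and $\varepsilon\to0$ completes the proof. $\square$

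**The Critical Radius:** Replacing $\rho$ by $\beta$ in Theorem 3.1(a), as (1.1) suggests, gives Pinsker's formula

$$\Pi=\{(2m+1)(J-\lambda)\}^{1/(2m+1)}\Big\{\frac{m\Gamma}{4\pi(m+1)}\Big\}^{2m/(2m+1)}.$$

**Corollary 3.10:** *Under A1 and A2, the limit in Theorem 3.1(a) equals $\Pi$ if*

$$J\le\lambda\Big\{1+\frac{\beta}{\rho-\beta}\,\Gamma\,\bar G(1)\Big\},$$

*and is strictly larger otherwise. Without censoring, the critical value is $\lambda\rho/(\rho-\beta)$. If $\bar G(1)=0$, the limit exceeds $\Pi$ for every $J>\lambda$.*

*Proof.* The value $\Pi$ is the term $\ell=1$. By Theorem 2.3 and monotonicity of $\bar G$, the function $W$ is concave. So $\log W(\ell)+a\log(J-\lambda\ell^{-2m})$ is strictly concave. It is maximized at $1$ exactly when its left derivative there,

$$\frac\lambda{J-\lambda}-\frac{\rho-\beta}{\beta\,\Gamma\,\bar G(1)},$$

is nonnegative. This derivative is $-\infty$ when $\bar G(1)=0$. $\square$

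## 4. Auxiliary Lemmas

We now construct the block estimators used in (3.3) and (3.4). The known facts on which we rely are collected in five remarks.

R1: For each $D$-dimensional linear subspace $V$ of $L_2[0,T]$, $D\ge1$, there is an estimator $\tilde u$ with

$$E_w\|\tilde u-w\|^4\le C\{\operatorname{dist}(w,V)^2+D\}^2$$

for all nonnegative $w\in L_2$, where $C$ is universal. This is the model selection theorem of Birgé (2007), applied to one model. For $T\ge1$ and $\delta\le1$, take piecewise polynomials of degree less than $m$ on $\lceil T/\delta\rceil$ equal cells. Poincaré's inequality then gives, for every $u\in H^m$,

$$(E_w\|\tilde u-u\|^4)^{1/2}\le C_0\{\delta^{2m}\|u^{(m)}\|^2+\|w-u\|^2+T/\delta\},\qquad C_0=C_0(m).$$

R2: For $u,w\ge0$, the laws $P_u$ and $P_w$ have Hellinger affinity $\exp(-\|u-w\|^2/2)$. Their total variation distance is therefore at most $\|u-w\|$. This also holds for intensities relative to any other measure.

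R3: Let $\nu_j$ and $e_j$ be the eigenvalues and orthonormal eigenfunctions of the form $\|u^{(m)}\|^2$ on $H^m[0,T]$ or on $H_0^m[0,T]$. Then

$$\tfrac14\sum_j(1-\nu_j^{1/2})_+^2=\beta T+O(1).$$

For periodic functions the eigenvalues are $(2\pi j/T)^{2m}$, $j\in\mathbb Z$, and the formula is immediate. Both spaces differ from the periodic one by $m$ dimensions, so the min-max principle gives the assertion.

R4: Let a real parameter have a smooth compactly supported prior density with Fisher information $I_0$, in a regular model with constant Fisher information $I$. Then its Bayes mean squared error is at least $1/(I+I_0)$. This is the van Trees inequality; see Gill and Levit (1995).

R5: Assume A5. Let $R(t)$ be the number at risk and $\Lambda_G$ the cumulative hazard of $G$. Let $\hat g$ be the Kaplan-Meier product for $\bar G$, and $g^\circ$ the product integral of $-d\Lambda_G$, both taken over the times $s<t$ at which $R(s)\ge k$, where $k\ge1$. The right-continuous version of $\hat g/g^\circ-1$ is a centered martingale on $[0,1)$, and

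$$E\{\hat g(t)/g^\circ(t)-1\}^2\le\bar G(1)^{-2}\int_{[0,t)}E\Big[\frac{I\{R\ge k\}}R\Big]\,d\Lambda_G.$$

This follows by stopping the martingale representation of Gill (1980).

Below, $u\in H^m[0,T]$ and $w\in L_2[0,T]$ are arbitrary nonnegative functions.

**Lemma 4.1:** *For each $\varepsilon>0$ there is a $K$ with the following property. For every $T\ge1$, any estimator $\hat u$ can be replaced by an estimator $\bar u$ such that*

$$E_w\|\bar u-u\|^2\le E_u\min\{\|\hat u-u\|^2,KT\}+\varepsilon(\|u^{(m)}\|^2+T)+C\|w-u\|^2$$

*and*

$$(E_w\|\bar u-u\|^4)^{1/2}\le C(1+\|u^{(m)}\|^2+\|w-u\|^2), \tag{4.2}$$

*where $C$ depends only on $m$, $\varepsilon$ and $T$.*

*Proof.* Project $\hat u$ onto the ball of squared radius $KT/4$ centered at the estimator $\tilde u$ of R1. This gives (4.2). Put $Z=\|\tilde u-u\|^2$. If $Z\le KT/4$, then $u$ is in the ball and the loss is at most $\min\{\|\hat u-u\|^2,KT\}$. Otherwise the loss is at most $4Z$.

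Write the bound of R1 as $z_1+z_2$, with $z_2=C_0T/\delta$. Then

$$E_wZ\,I\{Z>KT/4\}\le\min\Big\{z_1+z_2,\frac{4(z_1+z_2)^2}{KT}\Big\}\le2z_1+\frac{16z_2^2}{KT}.$$

Choose $\delta$ small and then $K$ large, independently of $T$, so that four times this is at most $\varepsilon\|u^{(m)}\|^2+\varepsilon T/2+8C_0\|w-u\|^2$. By R2, changing $E_w$ to $E_u$ in the truncated risk costs at most $KT\|w-u\|\le\varepsilon T/2+C\|w-u\|^2$. $\square$

**Lemma 4.3:** *Let $0<\varepsilon<1/4$, and let $\mathcal C\subset[0,1]$ be finite. There are $T$, $A$ and $C$ for which the following estimators exist on $[0,T]$, each satisfying (4.2).*

*(a) For every $u_0\in H^m$, an estimator such that, whenever $\|u\|\ge A$,*

$$E_w\|\hat u-u\|^2\le(1+\varepsilon)\|(u-u_0)^{(m)}\|^2+\varepsilon\|u^{(m)}\|^2+(\beta+\varepsilon)T+C\|w-u\|^2.$$

*(b) For every $c\in\mathcal C$, an estimator such that*

$$E_w\|\hat u-u\|^2\le(1+\varepsilon)\Phi_c(u)+(\rho(c)+\varepsilon)T+C\|w-u\|^2.$$

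*Proof.* It suffices to prove the bounds with $O(\varepsilon)$ in place of $\varepsilon$. By Lemma 4.1 we may take $w=u$ and truncate the loss at $KT$. Split $N$ into independent processes $N'$ and $N''$ with intensities $\varepsilon u^2$ and $(1-\varepsilon)u^2$.

(a) We prove this for every sufficiently large $T$, with $A$ depending on $T$. We may assume that $\|u^{(m)}\|^2\le KT/\varepsilon$, since the bound is otherwise trivial. Then $u$ is within a bounded uniform distance of the space $V$ of polynomials of degree less than $m$.

Apply R1 to $N'$ and $V$, divide by $\varepsilon^{1/2}$, and project onto $V$. As all norms on $V$ are equivalent, this gives $p\in V$ with $\|p-u\|_\infty\le C_2$, except with probability $\varepsilon/K$. Here $C_2$ does not depend on $u$ or $A$. The exceptional event contributes at most $\varepsilon T$. Condition on a value of $p$ outside it.

Let $\Lambda=\{p\ge A^{1/2}\}$. We have $p\ge-C_2$ and $\|p\|\ge A-C_2T^{1/2}$. Remez's inequality for polynomials shows that $|\Lambda^c|\to0$ uniformly as $A\to\infty$. Define

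$$d\mathcal Y=p\,dx+\frac{I_\Lambda}{2p}\Big(\frac{dN''}{1-\varepsilon}-p^2dx\Big).$$

Its mean density is $u+z$, where $z=(u-p)^2/(2p)$ on $\Lambda$ and $z=p-u$ elsewhere. Thus $\|z\|\to0$ as $A\to\infty$. Its variance density is $I_\Lambda u^2/\{4(1-\varepsilon)p^2\}$, which is at most $\frac14+O(\varepsilon)$ for large $A$.

With the eigensystem of R3 for $H^m$, use Pinsker's filter

$$\hat u=u_0+\sum_j(1-\nu_j^{1/2})_+\,e_j\int e_j\,(d\mathcal Y-u_0\,dx).$$

Its bias has norm at most $\|(u-u_0)^{(m)}\|+\|z\|$. Its integrated variance is at most $(1+O(\varepsilon))(\beta T+O(1))$. This proves (a).

(b) Fix a length $T_0$ for which (a) holds. Let $T$ be a large multiple of $T_0$, and divide $[0,T]$ into cells of length $T_0$. Call a cell *low* if it contains at most $\varepsilon T^{1/2}$ points of $N'$. By Poisson tail bounds, with probability $1-o(1)$ as $T\to\infty$, uniformly in $u$, every low cell $B$ has $\|u\|_B^2\le2T^{1/2}$ and every other cell has $\|u\|_B^2\ge T^{1/2}/2$. The exceptional event contributes $o(T)$.

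Condition on $N'$ outside that event. We use $N''$ to estimate $(1-\varepsilon)^{1/2}u$ and then rescale, which changes the bounds by a factor $1+O(\varepsilon)$. Let $I$ be the smallest interval containing all low cells; it may be empty.

On each cell $B$ outside $I$, use (a) with $u_0=0$. Its condition holds for large $T$. The risk is at most $(1+O(\varepsilon))\Phi_c(u|_B)+(\rho(c)+O(\varepsilon))T_0$. For $c=0$ this follows from Theorem 2.3. For $c>0$ it holds because $c\|u\|_B^2\ge\beta T_0$ when $T$ is large.

On the first and last cells of $I$, estimate $u$ by zero, at cost $O(T^{1/2})$. If cells remain, take a smooth cutoff $\chi$ on $I$, with $0\le\chi\le1$, which equals $1$ on them and falls to zero in a fixed manner inside the two end cells. Thin $N''$ with probability $\chi^2$, apply Proposition 2.2 on $I$, and keep the estimate on the inner cells.

On an end cell $B$, the interpolation inequality

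$$\|u^{(j)}\|_B\le\eta\|u^{(m)}\|_B+C_\eta\|u\|_B,\qquad j<m,\ \eta>0,$$

holds with a constant independent of $T$. Both end cells are low, so Leibniz's formula gives

$$\|(\chi u)^{(m)}\|_I\le(1+\varepsilon)\|u^{(m)}\|_I+O(T^{1/4}).$$

The risk on $I$ is thus at most $(1+O(\varepsilon))\{\Phi_c(u|_I)+\rho(c)|I|\}+O(T^{1/2})$. Adding the bounds and taking $T$ large proves (b). $\square$

The last lemma gives the least roughness compatible with a given measure of the set on which the density is positive.

**Lemma 4.4:** *If $v\in\mathcal V$ vanishes on $[1,\infty)$ and $|\{v>0\}|=\ell$, then $\|v^{(m)}\|^2\ge\lambda\ell^{-2m}$.*

*Proof.* The derivative of an absolutely continuous function vanishes almost everywhere on its zero set. By induction, $v^{(j)}=0$ almost everywhere on $\{v=0\}$ for $j\le m$. Let $\psi$ be the generalized inverse of $t\mapsto|[0,t]\cap\{v>0\}|$. It carries Lebesgue measure on $[0,\ell]$ to Lebesgue measure on $\{v>0\}$, so

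$$v^{(j)}(\psi(x))=-\int_x^\ell v^{(j+1)}(\psi(y))\,dy,\qquad j<m.$$

Hence $v\circ\psi$, extended by zero beyond $\ell$, belongs to $\mathcal V$, and its $m$th derivative has norm $\|v^{(m)}\|$. Rescaling $[0,\ell]$ to $[0,1]$ proves the lemma. $\square$
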